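# Stable and optimally accelerated gradient descent with second order dynamics for time-varying cost functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that runs in real time should stay stable however its cost changes, and it should be fast while the cost stands still. Gibson et al. (2025) proved stability of gradient descent with second order dynamics for time-varying smooth convex costs with a common minimizer. Their gain conditions exclude Nesterov's schedule, and they suggested that stability and acceleration are probably incompatible. We add a reset rule, computed from gradients alone, that gives stability for arbitrarily large gains and for moving minimizers. Under their conditions the rule is never triggered, so their theorem is a special case. With one tuning-free choice of gains, the method converges at rate $O(1/t^2)$ on a constant cost. If the cost switches $m$ times at unknown moments, the error is at least $\varepsilon$ on only $O(\min\{1/\varepsilon,\sqrt{(m+1)/\varepsilon}\})$ steps. We prove a matching lower bound for deterministic first order methods. We also prove that no stable method with gains fixed in advance can accelerate.

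## 1 Introduction

A model that is trained while deployed faces a cost function that changes with the incoming data. Its designer needs the training states to remain bounded whatever the data do. The designer would also like the speed of an accelerated method whenever the data permit it. Normalized gradient descent has the first property. The method of Nesterov (1983) has the second, but it can diverge even when all the costs share a minimizer (Assran & Rabbat, 2020).

Adaptive control approaches this problem through the **High-order Tuner (HT)** of Morse (1992). Gaudio et al. (2021) and Moreu & Annaswamy (2022) wrote the HT in a form resembling Nesterov's method and proved it stable for small gains. Gibson et al. (2025, Theorem 1) extended stability to a much larger set of time-varying gains. Their conditions still force the gain $\gamma_t$ below 2, whereas Nesterov's method needs $\gamma_t\asymp t$. In their Remark 3 they suggest that no accelerated method of this kind is stable for arbitrary time-varying costs.

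We show that this is true for gains scheduled in advance and false once feedback is allowed.

- With a reset rule, the HT is stable with **no upper bound on the gains** and for any path of minimizers of finite length (Theorem 1). This contains the theorem of Gibson et al.
- One choice of gains is **both stable and accelerated**. Its guarantee interpolates between those of Nesterov's method and gradient descent as the number of switches grows (Theorem 2). It uses one gradient per step and needs no function values, optimal values, switching times or distance bounds.
- That guarantee is **optimal up to a constant for every number of switches** (Proposition 3), and feedback is necessary to attain it (Proposition 4).

Section 2 sets out the problem and the algorithm. Section 3 proves the upper bounds, including versions for strongly convex and continuously drifting costs. Section 4 discusses earlier work, Section 5 proves the lower bounds, and Section 6 concludes.

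## 2 Problem statement and update rule

At step $t=0,1,\dots$ the algorithm chooses $x_t\in\mathbb R^p$ and observes $\nabla f_t(x_t)$. Norms are Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1.** Each $f_t$ is convex and $L_t$-smooth, and a positive number $N_t\ge L_t$ is available at step $t$.

**Assumption 2.** Each $f_t$ has a minimizer $x_t^*$, and $P:=\sum_t\|x_{t+1}^*-x_t^*\|<\infty$.

When $P=0$ we write $x^*$ for the common minimizer. The normalized cost, gradient and error are
$$\phi_t:=\frac{f_t-\min f_t}{N_t},\qquad a_t:=\frac{\nabla f_t(x_t)}{N_t},\qquad \delta_t:=\phi_t(x_t).$$
The algorithm uses only $a_t$.

**Definition 1 (switch).** A switch in an interval $I$ of steps is a pair $t,t+1\in I$ with $\phi_{t+1}\ne\phi_t$.

The HT with gains $\beta_t,\mu_t,\gamma_t$ computes
$$x_t=\beta_tz_t+(1-\beta_t)y_t,\qquad y^+=x_t-\mu_ta_t,\qquad z^+=z_t-\gamma_ta_t, \tag{1}$$
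and sets $(y_{t+1},z_{t+1})=(y^+,z^+)$.

The **HT with reset** treats (1) as a proposal. Fix $\lambda\in[0,1)$ and $\xi>0$, and let $\rho:=\xi/(2+2\xi)$. We store an anchor point $c_t$ and a scalar $s_t$. The states $y_0,z_0$ are arbitrary, $c_0=z_0$, and $s_0\le-\xi\|y_0-z_0\|^2$. At each step compute
$$s^+=s_t+2\gamma_ta_t^\top(x_t-z_t)+\gamma_t(\gamma_t-1-\lambda)\|a_t\|^2 \tag{2}$$
and test whether
$$s^++\xi\|y^+-z^+\|^2\le\tfrac13\|z^+-c_t\|^2. \tag{3}$$
If (3) holds, *accept* by setting $(y_{t+1},z_{t+1},c_{t+1},s_{t+1})=(y^+,z^+,c_t,s^+)$. Otherwise *reset*:
$$y_{t+1}=z_{t+1}=c_{t+1}=\tfrac12(c_t+z_t-\rho a_t),\qquad s_{t+1}=0. \tag{4}$$

By construction, the stored state always satisfies
$$s_t+\xi\|y_t-z_t\|^2\le\tfrac13\|z_t-c_t\|^2. \tag{5}$$

**Definition 2 (admissible gains).** The gains are admissible if, for all $t$, $\gamma_t\ge0$ and (5) also holds with $x_t$ in place of $y_t$.

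Since $x_t-z_t=(1-\beta_t)(y_t-z_t)$, *every* choice of $\beta_t\in[0,1]$, $\gamma_t\ge0$ and $\mu_t\in\mathbb R$ is admissible, including choices that depend on the data.

We will use the quantities
$$D:=\left(\|z_0-x_0^*\|^2-\tfrac12s_0\right)^{1/2}+P,\qquad \ell_t(u):=a_t^\top(x_t-u)-\tfrac12\|a_t\|^2.$$
Note that $\|x_t-a_t-u\|^2=\|x_t-u\|^2-2\ell_t(u)$. If $u$ minimizes $f_t$, then Lemma A.1, applied to $x_t$ and $u$ in both orders, gives
$$\tfrac12\|a_t\|^2\le\delta_t\le\ell_t(u),\qquad \|x_t-a_t-u\|^2\le\|x_t-u\|^2-2\delta_t. \tag{6}$$

## 3 Stability and acceleration for time-varying functions

We begin with stability, which has a short proof. The harder step, in §3.2, is to find growing gains that never trigger a reset while the cost is constant.

### 3.1 Warm-up: stability for arbitrary gains

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run the HT with reset using admissible gains. Put $\omega_t=(1-\lambda)\gamma_t$ at accepted steps and $\omega_t=\rho$ at resets. The Lyapunov function*
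$$V_t(u):=\tfrac12\left(\|z_t-u\|^2+\|c_t-u\|^2-s_t\right)$$
*is nonnegative and satisfies*
$$V_{t+1}(x_t^*)\le V_t(x_t^*)-\omega_t\delta_t,\qquad V_t(x_t^*)+\sum_{i<t}\omega_i\delta_i\le D^2. \tag{7}$$
*The points $x_t,y_t,z_t,c_t$ lie within $\sqrt{4+2/\xi}\,D$ of $x_t^*$. If $\inf_t\gamma_t>0$ and $N_t$ is bounded, then $f_t(x_t)-f_t(x_t^*)$ is summable and so tends to zero. All of this remains true if extra resets are made at arbitrary steps.*

*Proof.* We show that $V_t$ controls the states, and then that both kinds of step decrease it.

Let $w_t=\frac12(z_t+c_t)$ and $E_t=\frac14\|z_t-c_t\|^2-\frac12s_t$, so that $V_t(u)=\|w_t-u\|^2+E_t$. For $q\in\{x_t,y_t,z_t\}$, (5) and admissibility give
$$E_t\ge\tfrac1{12}\|z_t-c_t\|^2+\tfrac\xi2\|q-z_t\|^2. \tag{8}$$
Since $\|q-w_t\|\le\frac12\|z_t-c_t\|+\|q-z_t\|$, two applications of Cauchy–Schwarz yield
$$\|q-w_t\|^2\le(3+2/\xi)E_t,\qquad\|q-u\|^2\le(4+2/\xi)V_t(u). \tag{9}$$
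These bounds also hold for $q=c_t$, because $\|c_t-w_t\|=\|z_t-w_t\|$.

Expanding (1) and (2) gives, for every $u$,
$$\|z^+-u\|^2-s^+=\|z_t-u\|^2-s_t-2\gamma_t\left[\ell_t(u)-\tfrac\lambda2\|a_t\|^2\right]. \tag{10}$$
At $u=x_t^*$ the bracket is at least $(1-\lambda)\delta_t$, by (6). This proves the first inequality in (7) for accepted steps.

At a reset, $V_{t+1}(u)=\|w_t-\frac\rho2a_t-u\|^2$. For $u=x_t^*$ we use (6), complete the square, and apply (9):
$$\begin{aligned}V_{t+1}(u)&\le\|w_t-u\|^2-\rho\delta_t+\rho a_t^\top(x_t-w_t)-\tfrac{\rho(2-\rho)}4\|a_t\|^2\\&\le\|w_t-u\|^2-\rho\delta_t+\tfrac{\rho}{2-\rho}\|x_t-w_t\|^2\\&\le V_t(u)-\rho\delta_t-\tfrac{2}{3\xi+4}E_t.\end{aligned}\tag{11}$$
The last line uses $\rho/(2-\rho)=\xi/(3\xi+4)$. This calculation did not require the test to have failed.

Finally, let $G_t(u)=(V_t(u)+\sum_{i<t}\omega_i\delta_i)^{1/2}$. It has the form $(\|w_t-u\|^2+C)^{1/2}$ with $C\ge0$, so it is 1-Lipschitz in $u$. Hence
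$$G_{t+1}(x_{t+1}^*)\le G_t(x_t^*)+\|x_{t+1}^*-x_t^*\|.$$
Summing proves the second inequality in (7). The remaining claims follow from (7) and (9). ∎

**Remark 1 (the theorem of Gibson et al. is a special case).** That theorem assumes $P=0$ and bounded $N_t$, and its convergence argument uses $\inf_t\gamma_t>0$. It also requires numbers $\epsilon>0$, $\lambda_t\in[0,1-\epsilon]$ and $\xi_t\ge\epsilon$ for which
$$\begin{gathered}C_5=\gamma_t^2+\xi_{t+1}(\gamma_t-\mu_t)^2-(1+\lambda_t)\gamma_t,\\ C_6=2[\xi_{t+1}(\gamma_t-\mu_t)+\gamma_t],\qquad C_7=\xi_{t+1}-\xi_t(1-\beta_t)^{-2}\end{gathered}$$
satisfy $C_5<0$ and $C_7\le C_6^2/(4C_5)$. In particular $0<\gamma_t<2$.

Take $\lambda=1-\epsilon$, $\xi=\epsilon$ and $s_0=-\xi_0\|y_0-z_0\|^2$. With $b=x_t-z_t$ we have $y^+-z^+=b+(\gamma_t-\mu_t)a_t$, and therefore
$$s^++\xi_{t+1}\|y^+-z^+\|^2-s_t-\xi_t\|y_t-z_t\|^2\le C_5\|a_t\|^2+C_6a_t^\top b+C_7\|b\|^2\le0.$$
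(The terms in $b$ are absent when $\beta_t=1$.) By induction, (3) never fails and $s_t+\xi_t\|y_t-z_t\|^2\le0$. Admissibility follows from $C_7\le0$. Under their conditions, Theorem 1 is thus a statement about the unmodified HT, and it gives their boundedness and convergence conclusions.

### 3.2 An accelerated schedule for smooth convex costs

From now on take $\lambda=0$, $\xi=1$, $y_0=z_0$ and $s_0=0$. Then $\rho=\frac14$ and $D=\|x_0-x_0^*\|+P$.

A *run* begins at time 0 or just after a reset, and it ends with the next reset step, if there is one. At step $k=0,1,\dots$ of a run we use
$$\mu=1,\quad\gamma=g_k,\quad\beta=1/g_k,\qquad\text{where } g_k\ge1 \text{ solves }\ 16g_k(g_k-1)=\Gamma_k:=\sum_{i<k}g_i. \tag{12}$$
Gibson et al. (2025, Corollary 1.1) treat this same family $\mu=1$, $\beta=1/\gamma$ for $1\le\gamma\le3/2$.

We have $g_0=1$ and $(g_{k+1}-g_k)(g_{k+1}+g_k-1)=g_k/16$. The second factor is at least $g_k$, so the increment is at most $1/16$. The second factor is then at most $2g_k$, and we obtain
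$$\tfrac1{32}\le g_{k+1}-g_k\le\tfrac1{16}. \tag{13}$$

**Theorem 2.** *Under Assumptions 1 and 2, the HT with reset and gains (12) has the following properties.*

*(a) The points $x_t,y_t,z_t,c_t$ lie within $\sqrt6D$ of $x_t^*$, and $\sum_t\delta_t\le4D^2$.*

*(b) For every $\varepsilon>0$ and every finite or infinite interval $I$ with $m$ switches,*
$$\#\{t\in I:\delta_t\ge\varepsilon\}\le\min\left\{\frac{4D^2}{\varepsilon},\ 8D\sqrt{\frac{m+2}{\varepsilon}}\right\}. \tag{14}$$
*If $I$ starts at time 0, then $m+2$ may be replaced by $m+1$.*

*(c) If there are no switches, no reset occurs and $\delta_t\le512D^2/(t+32)^2$. If there are finitely many switches, then $\delta_t=O(1/t^2)$.*

The proof rests on the following lemma. Theorem 2 needs only the case $U=0$, and the general case is used in §3.4.

**Lemma 3.** *Consider the first $n\ge1$ steps of a run with anchor $c$, renumbered from 0. Let $y_n,z_n,s_n$ be the values proposed at step $n-1$, whether or not they are accepted, and put $Z=\|z_n-c\|$.*

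*(i) We have $\|z_n-y_n\|^2\le s_n$ and $\sum_{k<n}g_k\|y_{k+1}-y_n\|\le\Gamma_n\sqrt{8s_n}$.*

*(ii) Suppose that some convex 1-smooth $\psi$ satisfies $\|a_k-\nabla\psi(x_k)\|\le U$ for all $k<n$. If the proposal fails (3), then $s_n<8U^2\Gamma_n^2$ and $Z<7U\Gamma_n$. In particular, it cannot fail when $U=0$.*

*Proof.* We bound $s_n$ from below using only the recursion, and from above using convexity.

(i) Put $d_k=z_k-y_k$ and $v_k=y_{k+1}-y_k$. From (1) and (12),
$$x_k-y_k=d_k/g_k,\qquad z_k-x_k=(g_k-1)(x_k-y_k),\qquad d_{k+1}=(g_k-1)v_k.$$
Substituting into (2) gives
$$s_{k+1}-s_k=-2g_k(g_k-1)\ell_k(y_k)=g_k(g_k-1)\left(\|v_k\|^2-\|x_k-y_k\|^2\right). \tag{15}$$
The last expression equals $\|d_{k+1}\|^2+(g_k-1)\|v_k\|^2-(1-1/g_k)\|d_k\|^2$. Since $d_0=0$ and $s_0=0$, summing yields
$$s_n\ge\|d_n\|^2+\sum_{k<n}(g_k-1)\|v_k\|^2.$$

Next use $\|y_{k+1}-y_n\|\le\sum_{k<i<n}\|v_i\|$, followed by Cauchy–Schwarz with $\Gamma_k=\sqrt{16g_k\Gamma_k}\sqrt{g_k-1}$:
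$$\sum_{k<n}g_k\|y_{k+1}-y_n\|\le\Lambda:=\sum_{k<n}\Gamma_k\|v_k\|\le\Big(16s_n\sum_{k<n}g_k\Gamma_k\Big)^{1/2}\le\Gamma_n\sqrt{8s_n}. \tag{16}$$
The last step is $2\sum_{k<n}g_k\Gamma_k\le\Gamma_n^2$.

(ii) Summing (10) gives, for every $u$,
$$2\sum_{k<n}g_k\ell_k(u)=\|c-u\|^2-\|z_n-u\|^2+s_n. \tag{17}$$
We evaluate this at the current iterate $u=y_n$. By (i), the right side is then at most
$$Z^2+2Z\|d_n\|+s_n\le(Z+\sqrt{s_n})^2.$$

Smoothness and convexity of $\psi$, with $y_{k+1}=x_k-a_k$, give for every $u$
$$\psi(y_{k+1})-\psi(u)\le\nabla\psi(x_k)^\top(y_{k+1}-u)+\tfrac12\|a_k\|^2\le\ell_k(u)+U\|y_{k+1}-u\|. \tag{18}$$
Start from (15), apply (18) with $u=y_k$, sum by parts, and apply (18) again with $u=y_n$:
$$\begin{aligned}8s_n=-\sum_{k<n}\Gamma_k\ell_k(y_k)&\le\sum_{k<n}\Gamma_k[\psi(y_k)-\psi(y_{k+1})]+U\Lambda\\&=\sum_{k<n}g_k[\psi(y_{k+1})-\psi(y_n)]+U\Lambda\\&\le\sum_{k<n}g_k\ell_k(y_n)+2U\Lambda\\&\le\tfrac12(Z+\sqrt{s_n})^2+2U\Gamma_n\sqrt{8s_n}.\end{aligned}$$

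If (3) fails, then $Z^2<3(s_n+\|d_n\|^2)\le6s_n$, so $s_n>0$. Since $(1+\sqrt6)^2<12$, we obtain $8s_n<6s_n+2U\Gamma_n\sqrt{8s_n}$. Thus $s_n<8U^2\Gamma_n^2$ and $Z^2<48U^2\Gamma_n^2$. ∎

*Proof of Theorem 2.* (a) This is Theorem 1 with $\xi=1$ and $\omega_t\ge\frac14$.

(b) The first bound follows from (a). For the second, the weights $\omega_t$ in a run are $g_0,g_1,\dots$ and at most one weight $\frac14$. By (13), the $i$-th smallest is at least $(2i-1)/64$. Any $n$ steps of one run therefore have total weight at least $n^2/64$. If $M$ steps with $\delta_t\ge\varepsilon$ are spread over at most $J$ runs, then (7) and Cauchy–Schwarz give
$$\varepsilon M^2\le64JD^2. \tag{19}$$
By Lemma 3(ii), every run that ends in a reset contains a switch. So at most $m$ finished runs lie inside $I$. At most two other runs meet $I$, and at most one if $I$ starts at 0. This proves (14).

(c) Suppose that steps $k-1$ and $k$ of a run are accepted and have the same normalized cost, with minimizer $u$. Lemma A.1 and $y_k=x_{k-1}-a_{k-1}$ give
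$$\delta_k-\delta_{k-1}\le a_k^\top(x_k-x_{k-1})-\tfrac12\|a_k-a_{k-1}\|^2\le\ell_k(y_k).$$
Combining this with (6), (10), (15) and $g_k(g_k-1)\le g_{k-1}^2$, we get
$$\|z_{k+1}-u\|^2+2g_k^2\delta_k\le\|z_k-u\|^2+2g_{k-1}^2\delta_{k-1}. \tag{20}$$
For $k=0$ the left side is at most $\|c-u\|^2$, by (6).

With no switches there is a single run. Hence $2g_t^2\delta_t\le D^2$, and (13) gives the stated rate. With finitely many switches the last run is infinite and (20) eventually holds at every step, so $g_k^2\delta_k$ is bounded. ∎

**Remark 2.** A separate accelerated bound on each constant stretch would give a count linear in $m$. The square root in (14) arises because all runs draw on the single budget $D^2$ in (7).

Stability and acceleration can also be combined without the jump (4), by feedback on the gains alone.

**Corollary 2.1.** *Let Assumptions 1 and 2 hold with $P=0$. There is a feedback law for the gains of the unmodified HT under which $x_t,y_t,z_t$ stay within $5D$ of $x^*$ and $\sum_t\delta_t\le16D^2$. If there are no switches, it also gives $\delta_t\le512D^2/(t+32)^2$.*

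*Proof.* Use (12) until (3) first fails, say at time $\tau$. At that step use $\gamma_\tau=1$ instead, and afterwards set all three gains to 1. If the test never fails, Theorem 2 applies directly.

Otherwise Theorem 2(a) covers the times $t\le\tau$. Since $\|a_\tau\|\le\|x_\tau-x^*\|$, both $y_{\tau+1}$ and $z_{\tau+1}$ lie within $2\sqrt6D$ of $x^*$. From then on the method is gradient descent. By (6), its distance to $x^*$ does not increase and its errors sum to at most $12D^2$. ∎

### 3.3 Strongly convex costs

Capping the length of a run turns the same argument into an exponential rate.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $P=0$. Suppose that $\phi_t(x)\ge\|x-x^*\|^2/(2\kappa)$ for all $t,x$ and a known $\kappa\ge1$, as holds when $f_t$ is $(N_t/\kappa)$-strongly convex. Use (12), and force a reset at step $k=\lfloor\sqrt\kappa\rfloor$ of a run. If steps $0,\dots,T-1$ contain $m$ switches, then*
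$$\|x_T-x^*\|^2\le7D^2\exp\left(-\frac{T^2}{1400\,[(m+1)\kappa+T\sqrt\kappa]}\right).$$

*Proof.* Consider a finished run with $n$ accepted steps, anchor $c$ and next anchor $c'$. Step 0 is always accepted, so $n\ge1$. The length $l=n+1$ satisfies $l\le2\sqrt\kappa$, and $\Gamma_n\ge n+n(n-1)/64\ge l^2/64$.

Let $S=\sum_{k<n}g_k\delta_k$, and let $E$ be the value of $E_t$ at the reset step. By (7) and (11),
$$\|c'-x^*\|^2\le\|c-x^*\|^2-S-\tfrac27E.$$
From (5) and (8) we have $s_n\le4E$ and $Z+\|z_n-y_n\|\le\sqrt{14E}$. From (6) we have $\|y_{k+1}-x^*\|^2\le\|x_k-x^*\|^2\le2\kappa\delta_k$. Lemma 3(i) and Jensen's inequality now give
$$\begin{aligned}\|c-x^*\|&\le Z+\|z_n-y_n\|+\frac1{\Gamma_n}\sum_{k<n}g_k\left(\|y_n-y_{k+1}\|+\|y_{k+1}-x^*\|\right)\\&\le(\sqrt{14}+\sqrt{32})\sqrt E+\sqrt{2\kappa S/\Gamma_n}.\end{aligned}$$
Since $(\sqrt{14}+\sqrt{32})^2<90$, Cauchy–Schwarz yields
$$\|c-x^*\|^2\le\left(315+\frac{128\kappa}{l^2}\right)\left(\tfrac27E+S\right)\le\frac{1400\kappa}{l^2}\left(\tfrac27E+S\right).$$
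The run therefore multiplies $V_t(x^*)$ by at most $\exp(-l^2/(1400\kappa))$.

The first $T$ steps split into finished runs and a remainder of length at most $\sqrt\kappa$, during which $V_t(x^*)$ does not increase. At most $m$ runs end by failing the test, and at most $T/\sqrt\kappa$ end at the cap. So there are $J\le m+1+T/\sqrt\kappa$ pieces, and their squared lengths sum to at least $T^2/J$. The remainder contributes at most $\kappa$ to that sum. The claim follows from (9) and $6e^{1/1400}<7$. ∎

**Remark 3.** The rate is always $e^{-\Omega(T/\kappa)}$. It becomes $e^{-\Omega(T/\sqrt\kappa)}$ once the mean time between switches, $T/(m+1)$, reaches $\sqrt\kappa$.

### 3.4 Costs that change at every step

Acceleration does not require the cost to be exactly constant at any time. Define
$$\nu_t:=\sup\left\{\|\nabla\phi_{t+1}(x)-\nabla\phi_t(x)\|:\ \|x-x^*\|\le\sqrt6D\right\}.$$

**Proposition 2.** *In the setting of Theorem 2 with $P=0$, let $I$ be any interval of $T$ steps and let $W=\sum_{t,t+1\in I}\nu_t$. Then*
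$$\min_{t\in I}\delta_t\le\frac{128D^2}{T^2}+\frac{24\sqrt{D^3W}}{T}.$$

*Proof.* Let $\varepsilon$ be the minimum, which we may assume positive. Take a finished run inside $I$, with $n\ge2$ steps including the reset. Let $U$ be the sum of $\nu_t$ over consecutive pairs in this run. Lemma 3(ii) applies with $\psi$ equal to the run's first normalized cost.

By (7), $\|c-x^*\|\le D$. Thus (17) at $u=x^*$ gives
$$2\varepsilon\Gamma_n\le2DZ+s_n\le14DU\Gamma_n+8U^2\Gamma_n^2.$$
Also $\Gamma_n\le3\Gamma_{n-1}\le3D^2/\varepsilon$, by (13) and (7). Hence $r=DU/\varepsilon$ satisfies $1\le7r+12r^2$, which forces $r>1/9$.

So at most $2+9DW/\varepsilon$ runs meet $I$. By (19), $\varepsilon^2T^2\le128D^2\varepsilon+576D^3W$. Solving this quadratic inequality proves the claim. ∎

## 4 Connections to existing literature

### 4.1 High-order tuners

The closest work is Gibson et al. (2025). The recursion (1) comes from there, as does the practice of keeping the cost out of the Lyapunov function. Their gain conditions make a quadratic form nonpositive at every step. Our test instead limits an accumulated quantity by the distance travelled from the anchor, which is what permits unbounded gains.

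For linear regression, Gaudio et al. (2021) prove stability under time-varying regressors and an $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ complexity for constant ones. The gains used for the second result lie outside the range covered by the first. Theorem 2 gives both properties in a single execution, for all smooth convex costs and without the logarithm.

Le & Teel (2022) use soft resets in continuous-time tuners for parameter identification. Moalemi & Forbes (2026) give passivity conditions for constant-gain momentum methods with sector-bounded gradients. Their step size bound for Nesterov's method vanishes as the momentum tends to one.

### 4.2 Accelerated methods

Several of our ingredients have precedents.

- Restarting on an observable test is due to O'Donoghue & Candès (2015).
- Schedules that grow more slowly than Nesterov's, and the weighted summability they provide, appear in Chambolle & Dossal (2015) and Su et al. (2016).
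- Inequality (20) is the usual potential argument, applied at the query points as in Kim & Fessler (2016).
- The scalar $s_t$ plays the role of a passivity observer (Hannaford & Ryu, 2002).
- Correcting a tentative move with a certified separating half-space is the idea behind the method of Solodov & Svaiter (1999).

The new ingredient is Lemma 3. It shows that an overdamped accelerated method on a fixed cost passes a test strong enough to certify stability on all time-varying costs.

### 4.3 Online learning and time-varying optimization

For online gradient descent, bounded cumulative error in the realizable smooth case is known (Srebro et al., 2010), as are path length bounds (Yang et al., 2016). Such bounds yield only the first term of (14).

Kamijima et al. (2026) give an accelerated tracking method on a compact domain of known diameter. Its error is $O(t^{-2}+\Delta^{2/3}+\Delta)$, where $\Delta$ bounds the change in the cost per step. Their guarantee holds at every iterate and does not need Assumption 2, but it has a floor whenever $\Delta>0$. Our method is unconstrained and needs no diameter, and under Assumption 2 its error tends to zero however large the changes are.

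## 5 How much acceleration do time-varying costs allow?

Gibson et al. (2025, §6) observe that one late switch defeats any uniform rate for $\delta_t$. The number of steps with large error is not affected by this obstacle. The next result shows that Theorem 2 determines its optimal value to within a factor of 64. The construction is a direct sum of the chain quadratics of Nesterov (2018), with a resisting oracle (Nemirovski & Yudin, 1983).

**Proposition 3.** *Let $m\ge0$, $0<\varepsilon\le D^2/8$ and $p\ge D^2/(4\varepsilon)$. Take any deterministic method that chooses $x_t\in\mathbb R^p$ from the earlier values and gradients. There are convex 1-smooth quadratics $f_t$, with $N_t=1$, at most $m$ switches, and a common minimizer at distance $D$ from $x_0$, such that*
$$\#\{t:\delta_t\ge\varepsilon\}\ge\min\left\{\frac{D^2}{16\varepsilon},\ \frac D6\sqrt{\frac{m+1}\varepsilon}\right\}.$$

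*Proof.* Translate so that $x_0=0$, and put
$$K=\frac{D^2}{8\varepsilon},\qquad J=\min\{m+1,\lfloor K\rfloor\},\qquad n=\lfloor\sqrt{K/J}\rfloor,\qquad b=\frac D{\sqrt{Jn}}.$$
For $t<Jn$, once $x_t$ is chosen, pick a unit vector $e_t$ orthogonal to $x_0,\dots,x_t$ and to $e_0,\dots,e_{t-1}$. This is possible because $p\ge2Jn$. For $r=0,n,\dots,(J-1)n$ and $r\le t<r+n$, set
$$f_t(x)=\tfrac18\Big[(b-e_r^\top x)^2+\sum_{i=r+1}^{r+n-1}(e_{i-1}^\top x-e_i^\top x)^2\Big].$$
Keep the last cost for all later times.

Since $e_i^\top x_t=0$ for $i\ge t$, the value and gradient at $x_t$ involve only vectors already chosen. The construction is therefore consistent. Each cost is 1-smooth and vanishes at $x^*=b\sum_ie_i$, which has norm $D$.

For $t<Jn$, the $n$ residuals at $x_t$ sum to $b$. Hence $\delta_t\ge b^2/(8n)=D^2/(8Jn^2)\ge\varepsilon$. If $m+1\le K$, then $Jn\ge\frac12\sqrt{(m+1)K}$. Otherwise $Jn\ge\lfloor K\rfloor\ge K/2$. ∎

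Now consider methods without feedback, of the form
$$x_t=x_0-\sum_{i<t}h_{t,i}a_i \tag{21}$$
with real coefficients fixed in advance. The unmodified HT with $y_0=z_0$ and prescheduled gains has this form, with
$$h_{t,i}=\gamma_i-(\gamma_i-\mu_i)\prod_{j=i+1}^t(1-\beta_j).$$

**Proposition 4.** *Let $p=1$, $x_0=1$ and $N_t=1$. Suppose that (21) is bounded for each sequence of costs $f_t(x)=q_tx^2/2$ with $q_t\in[0,1]$. Then $H:=\sup_{t,i}|h_{t,i}|<\infty$. Moreover, for every $T$ there is a fixed convex 1-smooth cost, minimized at 0, on which $\delta_t\ge1/(4HT+2)$ for all $t\le T$.*

*Proof.* Taking $q_i=1$ and all other $q_t=0$ shows that $H_i:=\sup_{t>i}|h_{t,i}|$ is finite. Suppose that $H_{i_j}\to\infty$ along an increasing sequence $i_j$. By a diagonal argument we may assume that $\bar h_i=\lim_jh_{i_j,i}$ exists for every $i$. We build an unbounded trajectory by a gliding hump argument.

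For finitely supported $q$, the limit $\bar x=\lim_jx_{i_j}$ exists. Call $q$ *good* if $\bar x\ne0$. The zero sequence is good.

Given a good $q$ with trajectory $x_t$, and given $M>0$, choose $i=i_j$ beyond the support of $q$ and so large that
$$\tfrac12H_i|x_i|>M+\sup_t|x_t|.$$
Setting $q_i\in\{\frac12,1\}$ changes the trajectory after time $i$ to $x_t-h_{t,i}q_ix_i$, which exceeds $M$ in absolute value at some time. The new limit $\bar x-\bar h_iq_ix_i$ vanishes for at most one value of $q_i$, so one of the two choices is good.

Repeat this for $M=1,2,\dots$, always choosing $i$ beyond the previous exceedance time. The resulting sequence of costs has an unbounded trajectory, a contradiction. Hence $H<\infty$.

For the second claim we use the Huber example of Drori & Teboulle (2014). Let $\eta=1/(2HT+1)$, and let $f(x)=x^2/2$ for $|x|\le\eta$ and $f(x)=\eta|x|-\eta^2/2$ otherwise. Since $|f'|\le\eta$, we have $x_t\ge1-HT\eta=(HT+1)\eta$ for $t\le T$. Thus $f(x_t)\ge\eta^2(HT+\frac12)=\eta/2$. ∎

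**Remark 4.** For Nesterov's gains $\mu_t=1$, $\gamma_t=t/2$ and $\beta_t=2/(t+1)$, we have $h_{t,i}\to i/2$ as $t\to\infty$, so $H=\infty$. That method is therefore unbounded on some sequence of scalar quadratics with a common minimizer, as Gibson et al. (2025, §4.2) expected. Related obstructions were known for constant coefficients (Assran & Rabbat, 2020; Lessard & Seiler, 2020).

## 6 Conclusions

One scalar test removes the gain restrictions from the stability theory of the HT. The resulting method is stable for every sequence of smooth convex costs whose minimizers travel a finite distance, and it accelerates at the optimal order for each number of switches. No prescheduled method can do both.

The results are theoretical, they assume exact gradients, and the constants have not been optimized. The matching lower bound concerns deterministic methods in high dimension. We do not claim that Propositions 1 and 2 are optimal.

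## References

- M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. ICML, 2020.
- A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl., 2015.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.
- J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender and T. E. Gibson. Accelerated learning with robustness to adversarial regressors. L4DC, 2021.
- T. E. Gibson, S. Acharya, A. Parashar, J. E. Gaudio and A. M. Annaswamy. On the stability of gradient descent with second order dynamics for time-varying cost functions. TMLR, 2025. arXiv:2405.13765.
- B. Hannaford and J.-H. Ryu. Time-domain passivity control of haptic interfaces. IEEE Trans. Robot. Autom., 2002.
- T. Kamijima, N. Marumo and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.
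- D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. Math. Program., 2016.
- J. H. Le and A. R. Teel. Concurrent learning in high-order tuners for parameter identification. arXiv:2204.01346, 2022.
- L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. ACC, 2020.
- S. Moalemi and J. R. Forbes. A passivity-based analysis of first-order momentum-based methods. arXiv:2608.05492, 2026.
- J. M. Moreu and A. M. Annaswamy. A stable high-order tuner for general convex functions. IEEE Control Syst. Lett., 2022.
- A. S. Morse. High-order parameter tuners for the adaptive control of linear and nonlinear systems. In *Systems, Models and Feedback*, Birkhäuser, 1992.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.
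- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. Found. Comput. Math., 2015.
- M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. J. Convex Anal., 1999.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.
- W. Su, S. Boyd and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. JMLR, 2016.
- T. Yang, L. Zhang, R. Jin and J. Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. ICML, 2016.

## A Technical lemma

**Lemma A.1** (Nesterov, 2018, Theorem 2.1.5). *If $\psi:\mathbb R^p\to\mathbb R$ is convex and 1-smooth, then for all $x,y$,*
$$\tfrac12\|\nabla\psi(y)-\nabla\psi(x)\|^2\le\psi(y)-\psi(x)-\nabla\psi(x)^\top(y-x)\le\tfrac12\|y-x\|^2.$$
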